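# Matching the Bayes-Optimal Sampling Policy Without a Prior When Aggregation Effects Can Be Measured

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ranking and selection over a finite set of alternatives organized by $G$ aggregation functions, nested or not. Each aggregated alternative carries an effect in $[0,1]$. The effects are independent, with one unknown and arbitrary distribution per aggregation function. The value of an alternative is a known monotone Lipschitz function of its effects, and each effect can be measured with normal noise of variance $\lambda$.

We construct a policy that does not know the distributions and uses $N^{1+o(1)}$ measurements. It reaches every target value as often as the best $N$-measurement policy that knows them, up to $\eta$ in probability and $\sqrt{\lambda/N}$ in value. This holds for any number of alternatives when $G$ and $1/\eta$ are $N^{o(1)}$ and $\lambda\ge 1/N$. For fixed $G$ and $\eta$, a second policy achieves the comparison on the same realization of the effects. That result extends to ordinary measurements of whole alternatives in additive factorial models with fixed noise, a fixed number of attributes, and at least $N^3$ categories per attribute. Without monotonicity, $N^{4/3-o(1)}$ measurements can be necessary. The guarantees concern measurement effort only, since the policies solve a dynamic program that may take exponential time.

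**Keywords:** ranking and selection, aggregation, empirical Bayes, sequential experimental design, prior-free policies

## 1. Introduction

We consider the search for an alternative $x\in\mathcal X$ with a large unknown value $\theta_x$, when $|\mathcal X|$ may be far larger than the measurement budget $N$. Mes et al. (2011) proposed to guide this search by a family of aggregation functions $G^g:\mathcal X\to\mathcal X^g$. A modeler can often say which alternatives have something in common, but can rarely supply a covariance matrix. Their hierarchical knowledge-gradient (HKG) policy therefore estimates the missing parameters while it samples. They proved consistency and asked for policies with guarantees on the speed of convergence.

Their proposal raises a basic question: how much is lost by knowing the aggregation structure but not the prior? We study it for models such as

$$\theta_x=a_x+\sum_{g=1}^G w_x^g\,\xi_{G^g(x)}. \tag{1}$$

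Here $a_x$ and the convex weights $w_x^g$ are known, and the effects at level $g$ are drawn independently from an unknown distribution $F_g$ on $[0,1]$.

Knowledge of $F_g$ appears to be valuable. It says which levels matter and whether rare outstanding effects exist. If $F_g$ has well-separated atoms, it turns a rough measurement into an exact one. Details of this kind can take polynomially more than $N$ measurements to learn.

We show that, when effects can be measured individually, this knowledge is worth at most a factor $N^{o(1)}$ in the budget. The paper has three contributions.

First, we give one prior-free policy whose selected value stochastically dominates that of every informed $N$-measurement policy, up to $\eta$ in probability and $\sqrt{\lambda/N}$ in value. It uses $N^{1+o(1)}$ measurements when $G,1/\eta=N^{o(1)}$ and $\lambda\ge1/N$. We need no nesting of the aggregation functions and no regularity of the $F_g$.

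Second, for fixed $G$ and $\eta$ we strengthen this to a comparison on the same realization of the effects. Any high-probability bound on the opportunity cost of an informed policy then transfers to a prior-free one, up to the same tolerances. We extend this result to measurements of whole alternatives in additive factorial models with many categories.

Third, we show that the conclusion fails by a polynomial factor if values are not monotone in the effects. The results therefore do not come from learning the prior well enough to imitate every use of it.

Section 2 reviews related work. Section 3 gives the model and the inference procedure, Section 4 the measurement policy, and Section 5 the results. Section 6 discusses limitations. Supporting lemmas are in the appendices.

## 2. Literature

Bayesian policies for correlated alternatives usually take the prior as an input. This is true of the correlated knowledge gradient (Frazier et al., 2009) and of Thompson sampling on trees (Hong et al., 2022). It is also true of the fixed-budget allocations of Nguyen et al. (2025), who give prior-dependent error bounds for normal hierarchical models. Simchowitz et al. (2021) bound the effect of a misspecified prior through total variation distance. HKG avoids a given prior by using the weights of George et al. (2008).

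For a single pool of unrelated alternatives, elimination policies need no prior (Audibert et al., 2010; Karnin et al., 2013). Extensions handle pools larger than the budget (Carpentier and Valko, 2015; Katz-Samuels and Jamieson, 2020; Zhao et al., 2023). These are the closest predecessors of our results. They correspond to $G=1$, where they are efficient and have logarithmic overheads. In that case any sampled effect can substitute for another. With several aggregation functions, an effect is useful only together with particular others.

Combinatorial pure exploration (Chen et al., 2014) uses the same measurements as we do, but its guarantees concern budgets that cover every effect. Tree-based optimization with unknown smoothness (Grill et al., 2015; Bartlett et al., 2019) gives rates in terms of a near-optimality dimension for one nested partition. For noiseless search in normal branching random walks, Addario-Berry and Maillard (2020) find the threshold for efficient search, and Legrand and Maillard (2024) analyze beam search near it. We know of no earlier comparison with the Bayes-optimal policy for general aggregation structures and arbitrary unknown distributions.

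Several of our tools have earlier sources. Planning against a stochastically dominated empirical distribution is used for auctions and optimal stopping by Guo et al. (2019, 2021), who are given exact samples. Elimination policies exploit the fact that few alternatives can be measured many times. Randomly shifted grids are standard (Arora, 1998), and the random coloring in Appendix B is in the spirit of Alon et al. (1995).

## 3. Model

### 3.1 Model Specification

We use a model slightly more general than (1), because the proof of Theorem 2 applies it repeatedly.

There is a finite set of *cells*, divided into $S$ known *types*. Cell $c$ has an effect $\xi_c\in[0,1]$. The effects are independent, and cells of the same type have the same distribution. We write $F$ for the collection of these distributions. Each alternative $x$ in a finite set $\mathcal X$ has a known set $\mathcal C(x)$ of at most $G$ cells, and

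$$\theta_x=h_x\big((\xi_c)_{c\in\mathcal C(x)}\big).$$

The known function $h_x$ is nondecreasing in each argument and 1-Lipschitz in the maximum norm. In (1), the cells are the aggregated alternatives, the types are the levels, and $S=G$. The minimum of the effects is another admissible $h_x$.

A measurement of cell $c$ returns $\xi_c$ plus an independent $\mathcal N(0,\lambda)$ error, with $\lambda>0$ known. A policy chooses cells sequentially, possibly at random, and then selects an alternative. An *informed* policy may depend on $F$, whereas a *prior-free* policy may not. We write $x^\pi$ for the alternative selected by $\pi$. Probabilities include the effects, the noise, and all randomization.

Mes et al. (2011) use separate observations for each level as a modeling approximation. Here we assume that they are available. Under (1), $G$ cell measurements can simulate one measurement of $\theta_x$ with variance $\lambda$. Policies that measure whole alternatives, including HKG, are therefore among our competitors after $N$ is multiplied by $G$.

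For Corollary 4, we allow each measurement of the prior-free policy to carry an additional independent error. This error has mean zero and absolute value at most $\sqrt\lambda$. Its distribution depends only on the type and is known to informed policies.

### 3.2 Readings

Fix $N\ge1$ and $\eta\in(0,1)$, and put

$$\varepsilon=\sqrt{\lambda/N},\qquad \ell=\log\frac{eSGN(1+1/\lambda)}{\eta},\qquad \kappa=\log\frac{eG\ell}{\eta}.$$

We assume $\lambda\le N$. Otherwise $\varepsilon>1$, and a maximizer of $h_x(0,\dots,0)$ is within $\varepsilon$ of optimal without any measurement. Table 1 lists the parameters of the policy.

| Parameter | Role |
|---|---|
| $K=\lceil\sqrt{\ell/\kappa}\rceil$ | number of stages |
| $\alpha=\eta/(20GK)$ | tolerance per step |
| $\Lambda=C_0\ell$ | confidence parameter |
| $b=\lceil(32\Lambda N/(\alpha^2\lambda))^{1/(2K)}\rceil$, $\ w_k=b^{-k}$ | resolution at stage $k$ |
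| $t_k=\lceil4\lambda\Lambda/(\alpha w_k)^2\rceil$ | measurements per reading at stage $k$ |
| $m_k=\lfloor\alpha^2\lambda/(32\Lambda w_k^2)\rfloor$ | measurements that stage $k$ can imitate |
| $n_k=G+\lfloor N/(m_{k-1}+1)\rfloor$ | allowance of readings at stage $k$ |
| $r=\lceil\Lambda/\alpha^2\rceil$ | smallest rank used in inference |
| $H=2(\Lambda/\alpha)^K$ | bound on the size of a learned tree |
| $A=\lceil4^{K+1}SHr/\alpha\rceil$ | oversampling factor |

*Table 1: Parameters of the policy.*

We have $m_K\ge N$ and $w_K\le\varepsilon$. Write $\Gamma$ for any quantity bounded by $\exp(C\sqrt{\ell\kappa})$ with an absolute constant $C$. Since $\log(\Lambda/\alpha)=O(\kappa)$ and $\kappa\le2\ell$, each of $b,4^K,H,r$ and $1/\alpha$ is at most $\Gamma$. Moreover,

$$\frac{t_k}{m_{k-1}+1}\le1+\frac{128\Lambda^2b^2}{\alpha^4},\qquad t_k\le1+\frac{128\cdot4^K\Lambda^2N}{\alpha^4},\qquad\text{so}\quad n_kt_k\le N\Gamma. \tag{2}$$

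The logarithms of $SH$, $An_k$, $1/\alpha$ and the total budget $NS^2\Gamma$ are $O(\ell\log C_0)$. We fix the absolute constant $C_0$ so large that these quantities are at most $e^{\Lambda/40}$.

Draw $\sigma$ uniformly from $[0,1)$. For $1\le k\le K$, the grid $\sigma+w_k\mathbb Z$ cuts $[0,1]$ into *stage-$k$ intervals*. The only stage-0 interval is $[0,1]$. These partitions are nested.

Every cell starts in the stage-0 interval. To *read* a cell that is in a stage-$(k-1)$ interval $I$, we average $t_k$ new measurements. If the average lies in $I$ and is more than $\alpha w_k$ from the stage-$k$ grid, the result is the stage-$k$ interval containing it. Otherwise the result is a failure symbol $\dagger$.

The *bound* of a cell is the left endpoint of its current interval. After $\dagger$ or after stage $K$, the cell is *closed*: it keeps its bound and is not read again. Until then it is *open*. The *certified value* of $x$ is $h_x$ evaluated at the bounds of its cells.

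In the analysis we use *ideal readings*, for which the error of the average is clipped to $[-\alpha w_k,\alpha w_k]$. The error is sub-Gaussian with variance proxy $2\lambda/t_k$, so clipping changes a given reading with probability at most $2e^{-\Lambda}$. Ideal readings have two properties:

- A returned interval contains the effect, so certified values never exceed true values.
- The result $\dagger$ can occur only if the effect is within $2\alpha w_k$ of the grid, or if the average leaves $[0,1]$.

We remove the last case by projecting every average onto $[0,1]$ before applying the rule. This cannot increase its error.

For a given type, let $Q_I$ be the distribution of the next ideal reading of a cell in $I$. We order results from left to right, with $\dagger$ smallest.

### 3.3 Inference

Each cell is placed in a training *pool* independently with probability $\alpha$. The others are *working cells*. For each type we use its pool cells to grow a tree of intervals with root $[0,1]$.

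Let $I$ be a tree interval at stage $k-1<K$. We read the pool cells that have reached $I$, in a fixed order, up to a cap of $An_k$ cells. Let $T=T(I)$ be the number read. We call $I$ *complete* if the cap was reached neither at $I$ nor at any ancestor.

Suppose $T\ge r$. Define ranks $r_0=0$, $r_1=r$ and $r_{j+1}=\min\{T,\lfloor(1+\alpha)r_j\rfloor\}$, stopping at $T$. Let $d_j$ be the $r_j$-th largest result. The intervals among the $d_j$ are the *marks* of $I$ and become its children in the tree. We estimate $Q_I$ by

$$\hat Q_I=\alpha\,\delta_\dagger+(1-\alpha)\sum_j\frac{r_j-r_{j-1}}{T}\,\delta_{d_j}, \tag{3}$$

where $\delta_s$ is the point mass at $s$. If $T<r$, there are no marks, and we put $d_1=\dagger$ and $\hat Q_I=\delta_\dagger$. In both cases a result larger than $d_1$ is called *exceptional*.

There are at most $2+3\alpha^{-1}\log(An_k)\le\Lambda/\alpha$ ranks. Each tree therefore has at most $H$ intervals. After training, the pool cells are closed with bound zero.

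## 4. Measurement Decision

The policy retains only a rounded version of most readings. Suppose a working cell in a tree interval $I$ gives the result $s$. We apply the first of the following rules that fits.

1. If $I$ is complete and $s$ is exceptional, the cell is read through all further stages until it closes. We call it an *exceptional cell*.
2. If $s$ is a mark, the cell moves to $s$.
3. If some mark is smaller than $s$, the cell is closed. Its bound is the right endpoint of the largest such mark.
4. Otherwise the cell is closed at its present bound.

Under these rules bounds never decrease.

### 4.1 The Scan

We first read every working cell for as long as it is open in a complete interval. Let

$$E=4^{K+2}SHA\,\alpha^{-1}\sum_k n_kt_k.$$

If this scan would use more than $E/\alpha$ measurements, or finds more than $2A/\alpha$ exceptional cells, we abandon it and select an arbitrary alternative. After a successful scan, every open cell is in an incomplete tree interval.

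### 4.2 The Plans

The *planning model* is the following finite decision process. It starts from the state after the scan. An action either stops or reads an open cell, with at most $n_k$ readings at stage $k$ in total. A reading from $I$ has distribution $\hat Q_I$. Let $\hat V(u)$ be the largest probability, in this model, of ending with some alternative of certified value at least $u$.

The function $\hat V$ is a nonincreasing, left-continuous step function. For $1\le i\le1/\alpha$, let $u_i=\max\{u:\hat V(u)\ge i\alpha\}$. We compute an optimal decision rule for each target $u_i$ by backward induction. The induction covers all states that rules 2–4 can produce.

We execute each of these plans on the actual cells, starting from the state after the scan. If a plan requests a reading that an earlier plan made, it receives the stored outcome. Finally we select an alternative $\hat x$ of largest certified value.

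### 4.3 Remarks

The trees are too small to describe $F$ accurately. They suffice because a cell that is known to be better can play the part of a worse one.

Imagine reporting each reading to an informed policy at a slightly lower quantile than its true one. If the reported interval is strictly below the true interval, all later measurements of that cell can be invented. Whatever the informed policy concludes, the actual effect is at least as large. Further actual readings are needed only when the two intervals coincide, and few intervals have enough probability for that.

The shift makes a small fraction of the cells unusable. This does little harm even when very many cells are examined, because the selected alternative depends on only $G$ of them.

## 5. Comparison Results

We first compare distributions of selected values (Theorem 1), and then values on a common realization (Theorem 2). The proofs use the lemmas in Appendices A and B.

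**Theorem 1** *Assume the model of Section 3.1. The prior-free policy of Section 4 uses at most $NS^2\exp(C\sqrt{\ell\kappa})$ measurements, where $C$ is an absolute constant. For every $F$, every informed policy $\pi$ with at most $N$ measurements, and every $u\in\mathbb R$,*

$$\mathbb P\{\theta_{\hat x}\ge u-\varepsilon\}\ \ge\ \mathbb P\{\theta_{x^\pi}\ge u\}-\eta.$$

**Proof** Lemma 7 gives the budget. Actual and ideal readings agree throughout the run except with probability $2e^{-\Lambda}e^{\Lambda/40}\le\alpha$, so we work with ideal readings. We first let the scan finish whatever its cost.

Let $p=\mathbb P\{\theta_{x^\pi}\ge u\}$. By Lemma 8, an informed policy that uses only readings, within the allowances $n_k$, certifies the value $u-\varepsilon$ with probability at least $p-6\alpha GK$. Let $\mathcal T$ be the training event of Lemma 6. Lemma 9 gives

$$\mathbb E[\mathbf 1_{\mathcal T}\hat V(u-\varepsilon)]\ge p-12\alpha GK.$$

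If $\hat V(u-\varepsilon)\ge\alpha$, take $i=\lfloor\hat V(u-\varepsilon)/\alpha\rfloor$. Then $u_i\ge u-\varepsilon$ and $\hat V(u_i)\ge\hat V(u-\varepsilon)-\alpha$. By Lemma 10, on $\mathcal T$ the plan for $u_i$ succeeds on the actual cells with conditional probability at least $\hat V(u_i)$.

By Lemma 7, abandoning the scan costs at most a further $2\alpha$. Certified values are lower bounds on true values. The total loss in probability is at most $12\alpha GK+4\alpha\le\eta$. ∎

Theorem 1 does not by itself control the opportunity cost $OC(x)=\max_{x'}\theta_{x'}-\theta_x$, because the maximum may fluctuate much more than $OC(x^\pi)$. The next theorem closes this gap for fixed $G$.

**Theorem 2** *Assume the model of Section 3.1, with $N\ge16$ and $\lambda\ge1/N$. For some $C=C(G,S,\eta)$, there is a prior-free policy using at most*

$$N\exp\big(C\sqrt{\log N\,\log\log N}\big)$$

*measurements with the following property. For every $F$ and every informed policy $\pi$ with at most $N$ measurements, run on the same effects with independent noise and randomization,*

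$$\mathbb P\{\theta_{\hat x}\ge\theta_{x^\pi}-\varepsilon\}\ge1-\eta.$$

**Proof** Let $\eta'=\eta/(2G+3)$. We perform $G+1$ rounds. In each round we run the procedure of Lemma 11 with tolerance $\eta'$. It returns a list of $J$ alternatives, where $J$ depends only on $G$ and $\eta$.

We then remove two kinds of cells from the problem. For each pool cell, we substitute zero for its effect in all the $h_x$. For each other cell of a listed alternative, we take $O(N)$ new measurements and substitute their average, projected onto $[0,1]$. We take enough measurements that all these estimates are within $\varepsilon$ of the effects, except with probability $\eta'$.

Condition on the records of the earlier rounds and on these estimates. By Lemma 11, the effects are still independent. The remaining cells fall into $\exp(O(\sqrt{\log N\log\log N}))$ known types, with a common distribution within each. The modified functions are monotone and 1-Lipschitz. Finally, $\pi$ acts as an informed policy for the modified problem if we regard the removed effects as part of its randomization. Lemma 11 therefore applies in every round, and the total budget has the stated form.

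Except with probability $2(G+1)\eta'$, all estimates are accurate and the conclusion of Lemma 11 holds in every round. On this event, no modified value exceeds the true value by more than $\varepsilon$. Since $x^\pi$ contains no pool cell, its modified value is at least $\theta_{x^\pi}-\varepsilon$.

A round in which $x^\pi$ shares a remaining cell with a listed alternative removes a cell of $x^\pi$. There can be at most $G$ such rounds. In some round, therefore, a listed alternative has modified value at least that of $x^\pi$ minus $2J\varepsilon$. Its true value is at least $\theta_{x^\pi}-(2J+2)\varepsilon$.

With $O(N)$ further measurements we select an alternative within $\varepsilon$ of the best on all the lists, except with probability $\eta'$. The total loss is $(2J+3)\varepsilon$. Replacing $N$ by $(2J+3)^2N$ in the construction proves the theorem. ∎

**Corollary 3** *If all $h_x$ take values in $[0,1]$, the policy of Theorem 1 satisfies*

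$$\mathbb E\,\theta_{\hat x}\ge\sup_\pi\mathbb E\,\theta_{x^\pi}-\eta-\varepsilon,$$

*where the supremum is the Bayes-optimal value of $N$ measurements. Under the assumptions of Theorem 2, its policy satisfies, for every such $\pi$ and every $z\ge0$,*

$$\mathbb P\{OC(\hat x)\le z+\varepsilon\}\ge\mathbb P\{OC(x^\pi)\le z\}-\eta.$$

**Proof** For the first claim, integrate Theorem 1 over $u\in[0,1]$. The second is immediate from Theorem 2. ∎

When aggregation ignores attributes that have many categories, ordinary measurements can replace cell measurements.

**Corollary 4** *Fix $D$, $\lambda$ and $\eta$, and let $N$ be sufficiently large. Let $\mathcal X$ be a product of $D$ attribute sets, each with at least $N^3$ categories. Let $\mathcal G$ be any family of $G$ nonempty sets of attributes, and let*

$$\theta_x=a_x+\frac1G\sum_{g\in\mathcal G}\xi_{g,x_g},$$

*with known $a_x$ and independent effects $\xi_{g,x_g}\sim F_g$ in $[0,1]$. Then Theorem 2 holds, with $C=C(D,\lambda,\eta)$, when both policies observe only $\theta_x+\mathcal N(0,\lambda)$.*

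**Proof** Reserve $\lfloor N^{3/2}\rfloor$ random categories of each attribute. The policy $\pi$ uses at most $D(N+1)$ categories, so it avoids the reserved ones with probability $1-O(N^{-1/2})$. On this event it agrees with a policy for the problem restricted to unreserved categories.

To measure an unreserved cell $(g,x_g)$, take each subset $U\subseteq g$. Measure an alternative that agrees with $x_g$ on $U$ and has previously unused reserved categories elsewhere. Let $y_U$ be the observation minus its known offset, and form

$$G\sum_{U\subseteq g}(-1)^{|g\setminus U|}y_U.$$

All unreserved effects cancel except $\xi_{g,x_g}$. The other effects in this sum are new, and their signed sum has mean $-\bar\xi_g$, where $\bar\xi_g$ is the mean of $F_g$.

We thus obtain a measurement of $\xi'_{g,x_g}=(\xi_{g,x_g}-\bar\xi_g+1)/2\in[0,1]$, with a normal error and an independent bounded centered error. After adding normal noise, this fits Section 3.1 for a constant $\lambda'=\lambda'(D,\lambda)$. Up to a constant common to all alternatives, $\theta_x/2$ equals $a_x/2$ plus the average of its effects $\xi'$.

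An informed policy can simulate $\pi$ with $O(N)$ cell measurements of variance $\lambda'$. We apply Theorem 2 with tolerance $\eta/2$ and a sufficiently large constant multiple of $N$. Its budget is $o(N^{3/2})$, so the reserved categories suffice. ∎

Monotonicity cannot be dropped, even for one level.

**Proposition 5** *Let $G=S=\lambda=1$. For infinitely many $N$ there is a problem with 1-Lipschitz, non-monotone $h_x$ in which any prior-free policy satisfying the inequality of Theorem 1 with $\eta=1/2$ needs at least $N^{4/3-o(1)}$ measurements.*

**Proof** Take a large integer $q$, and let $N=\lceil Cq^3\log q\rceil$ for a large constant $C$. There are $3q$ alternatives, each with its own cell, and $h_x(z)$ is the distance from $z$ to $q^{-1}\mathbb Z$. Let $F^0$ be uniform on $\{0,1/q,\dots,(q-1)/q\}$. Obtain $F^i$ by moving its $i$-th atom to the right by $2\varepsilon$.

Under $F^i$, an informed policy can measure all cells equally often and identify their atoms. It selects the value $2\varepsilon$ with probability at least $0.9$.

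Now take a prior-free policy with at most $qN/100$ measurements, and reveal to it the atom index of every cell. Under $F^0$, some index $i$ is selected with probability at most $3/q$ and receives at most $3N/100$ measurements in expectation. The relative entropy between the observations under $F^0$ and $F^i$ is then at most $(3N/100)(2\varepsilon)^2/2=0.06$.

By Pinsker's inequality, under $F^i$ the policy selects index $i$ with probability at most $3/q+0.18<0.4$. All other indices have value zero, so the inequality fails at $u=2\varepsilon$. Finally, $qN=N^{4/3-o(1)}$. ∎

## 6. Conclusions

We have shown that an aggregation structure can replace a prior at a subpolynomial cost in measurements, under the conditions of Theorems 1 and 2. The essential assumptions are independent bounded effects with a common distribution within each level, monotone Lipschitz values, and access to individual effects. The number of alternatives and the way in which the levels overlap do not enter the bounds.

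Three limitations remain. First, the planning step is an exact dynamic program. We have removed the need for a prior, but not the computational difficulty of Bayes-optimal sampling. Second, for measurements of whole alternatives we cover only the setting of Corollary 4. In particular, binary trees observed only at their leaves are not covered. Third, we have no matching lower bound. We do not know whether the overhead can be made polynomial in $G$ and $\log N$, or whether Theorem 2 holds for $G$ of order $\log N$.

## Appendix A.

This appendix contains the lemmas for Theorem 1. Readings are ideal unless stated otherwise.

**Lemma 6** *There is a training event $\mathcal T$ of probability at least $1-\alpha$ on which the following hold for every type and every tree interval $I$ of stage less than $K$.*

(a) *$\hat Q_I(\ge s)\le Q_I(\ge s)$ for every result $s$.*

(b) *$\hat Q_I(\ge s)\ge(1-3\alpha)Q_I(\ge s)$ for every $s\le d_1$.*

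(c) *$Q_I(>d_1)\le4r/(T(I)+r)$.*

(d) *If a child $I'$ has stage less than $K$ and its cap is not reached, then $Q_I(I')\le4(T(I')+r)/(T(I)+r)$.*

(e) *If the root $I$ is complete, the type has at most $2(T(I)+r)/\alpha$ cells.*

**Proof** Given the earlier stages, the $T$ results at $I$ are independent with distribution $Q=Q_I$. Generate them from uniform variables $U$, taking the result $s$ when $Q(>s)<U\le Q(\ge s)$. By Chernoff's bounds, the $r_j$-th smallest $U$ lies between $(1-\alpha)r_j/T$ and $(1+\alpha)r_j/T$, except with probability $2e^{-\Lambda/4}$. This gives

$$Q(\ge d_j)\ge(1-\alpha)r_j/T,\qquad Q(>d_j)\le(1+\alpha)r_j/T. \tag{4}$$

We also require that each result $s$ occur at least $TQ(s)/2-r$ times. This is automatic unless $TQ(s)\ge2r$. There are at most $T$ such results, and each fails with probability at most $e^{-r/4}$. In the same way, a type with $M$ cells has at least $\alpha M/2-r$ pool cells, except with probability $e^{-r/4}$.

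Let $\mathcal T$ be the event that all these requirements hold. There are at most $3e^{\Lambda/20}$ of them, so $\mathbb P(\mathcal T)\ge1-\alpha$.

Claims (a) and (b) are trivial for $s=\dagger$, and (a) is trivial for $s>d_1$. Otherwise let $j$ be the largest index with $d_j\ge s$. Then $\hat Q_I(\ge s)=(1-\alpha)r_j/T$, so (4) gives (a). If $j$ is not the last index, then

$$Q(\ge s)\le Q(>d_{j+1})\le(1+\alpha)^2r_j/T.$$

The final bound also holds for the last index, where $r_j=T$. Since $(1-\alpha)/(1+\alpha)^2\ge1-3\alpha$, this proves (b).

Claim (c) follows from (4) if $T\ge r$ and is trivial otherwise. In (d), $T(I')$ is the number of occurrences of $I'$, so $Q(I')\le2(T(I')+r)/T(I)$. The claim follows because $T(I)\ge r$. Claim (e) is the requirement on the pool size. ∎

The *record* of a run consists of $\sigma$, the pool, its readings, and the outcomes for working cells under rules 1–4. Exact results that these rules discard are not part of the record. Every decision of the policy is a function of the record so far.

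**Lemma 7** *The policy has the following properties.*

(a) *It uses at most $NS^2\Gamma$ measurements.*

(b) *Given any training outcome in $\mathcal T$, the scan is abandoned with probability at most $2\alpha$.*

(c) *Given the record, the effects are independent. The working cells split into at most $S\Gamma$ classes, determined by the record, with a common distribution within each.*

*Claims (a) and (c) also hold for actual readings.*

**Proof** Training costs at most $SHA\max_kn_kt_k$, the scan at most $E/\alpha$, and the plans at most $\alpha^{-1}\sum_kn_kt_k$. Since $A\le S\Gamma$, (a) follows from (2).

Let $\nu(I)$ be the expected number of working cells that an unrestricted scan brings to a complete interval $I$ of stage $k-1$. Multiplying Lemma 6(d) along the path from the root and using Lemma 6(e), we get

$$\nu(I)\le2\cdot4^K(T(I)+r)/\alpha\le4^{K+1}An_k/\alpha.$$

By Lemma 6(c), the expected number of exceptional cells is at most $8\cdot4^KSHr/\alpha\le2A$. The expected cost of the scan is therefore at most $E$. Markov's inequality gives (b).

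For (c), draw the errors for every cell and stage in advance. Given $\sigma$ and the pool, a particular record occurs exactly when each cell produces its recorded outcomes. This is an intersection of events concerning individual cells, so conditioning on it preserves independence. Working cells with the same type and the same outcomes have the same conditional distribution.

For a non-exceptional cell, the outcomes are determined by its last tree interval and the outcome there, if any. This gives at most $SH(\Lambda/\alpha+2)$ classes. Each of the at most $2A/\alpha+1$ exceptional cells gets its own class. ∎

A *reading policy* is an informed policy that observes $\sigma$, makes at most $n_k$ readings at stage $k$, and selects an alternative. It sees exact results and uses neither the pool nor the trees.

**Lemma 8** *For every informed $\pi$ with at most $N$ measurements there is a reading policy with the following property. For every $u$, its selection has certified value at least $u-\varepsilon$ with probability at least $\mathbb P\{\theta_{x^\pi}\ge u\}-6\alpha GK$.*

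**Proof** We run $\pi$ on virtual cells. A virtual cell has an effect $\xi'$ distributed according to $F$, normal measurements of $\xi'$, and separate ideal readings of $\xi'$. Its data are generated in this order: measurements $1,\dots,m_0$, reading 1, measurements $m_0+1,\dots,m_1$, reading 2, and so on. Readings end after $\dagger$, and $\xi'$ is generated last. Each item is drawn, when needed, from its conditional distribution given the earlier items.

Initially each virtual cell is *tied* to the actual cell. Suppose a tied cell needs reading $k$. Let its current interval $I$ have left endpoint $z$, and put $m=m_{k-1}$ and $w=w_{k-1}$. Call its virtual measurements $y_1,\dots,y_m$ *regular* if

$$\Big|\sum_j(y_j-z)\Big|\le mw+\sqrt{2\lambda\Lambda m}.$$

For $0\le v\le w$, the log likelihood ratio of $z+v$ to $z$ then has absolute value at most

$$\frac{3mw^2}{2\lambda}+\sqrt{\frac{2\Lambda mw^2}{\lambda}}\le\frac\alpha2.$$

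So the likelihood varies by a factor at most $e^\alpha$ over $I$. The conditional distribution $P$ of the next virtual reading therefore satisfies $(1-\alpha)P\le Q_I$.

Read the actual cell, and accept its result $s$ as the virtual reading with probability $(1-\alpha)P(s)/Q_I(s)$. On rejection, draw the virtual reading from $P$. The virtual reading has distribution $P$, and acceptance is independent of it with probability $1-\alpha$. We break the tie on rejection, on irregular measurements, or on $\dagger$. All later items of that cell are simulated.

When $\pi$ selects $x$, we generate the remaining items of the cells in $\mathcal C(x)$ in the same way, and select $x$. Any other cell needs reading $k$ only if $\pi$ measures it more than $m_{k-1}$ times. The allowances $n_k$ are therefore respected.

The virtual run has the distribution of a true run of $\pi$. The virtual effects and the selection are independent of $\sigma$. We bound the probability that a cell of $\mathcal C(x)$ loses its tie.

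- Rejections contribute at most $\alpha GK$, because the acceptance coins are independent of the virtual run.
- Results $\dagger$ contribute at most $4\alpha GK$, because a fixed point is within $2\alpha w_k$ of the shifted grid with probability $4\alpha$.
- Irregularity requires a sum of $m_{k-1}$ normal errors to exceed $\sqrt{2\lambda\Lambda m_{k-1}}$ in absolute value. At most $N+G$ cells are used. A union bound in order of first use gives $2(N+G)Ke^{-\Lambda}\le\alpha$.

If no such tie is broken, each actual cell of $x$ ends in the stage-$K$ interval containing its virtual effect. The certified value of $x$ is then at least its virtual value minus $w_K$, and $w_K\le\varepsilon$. ∎

**Lemma 9** *Suppose the selection of a reading policy $\rho$ has certified value at least $u$ with probability $p$. Then, with an unrestricted scan, $\mathbb E[\mathbf 1_{\mathcal T}\hat V(u)]\ge p-6\alpha GK$.*

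**Proof** Fix $\sigma$ and a training outcome in $\mathcal T$. We describe a randomized strategy for the planning model that may consult the scan. Given the scan, its success probability is at most $\hat V(u)$.

The strategy runs $\rho$ on virtual cells, each of which is *tied*, *covered* or *lost*. Pool cells start lost and working cells start tied. Readings of covered or lost cells are simulated from the distributions $Q_I$.

Suppose $\rho$ reads a tied cell in a tree interval $I$. We first obtain a result $d$ as follows.

- If $I$ is incomplete, read the cell in the planning model.
- If $I$ is complete, take its scan result at $I$. Keep it if it is exceptional. Otherwise round it down to the nearest mark, or to $\dagger$ if there is none.

Let $P$ be the distribution of $d$, given everything the strategy has used so far. Lemma 6(a) and (b) give

$$P(\ge s)\ge(1-3\alpha)Q_I(\ge s) \tag{5}$$

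for $s\le d_1$. If $I$ is complete, (5) also holds for $s>d_1$, where $P$ and $Q_I$ agree.

Generate $d$ from a uniform variable $U$ as in Lemma 6. If $U\le1-3\alpha$, let $s$ be the result generated under $Q_I$ by $U/(1-3\alpha)$. Otherwise declare a rejection and draw $s$ independently from $Q_I$. The strategy implements this by drawing $U$ conditionally on $d$, and it reports $s$ to $\rho$.

Thus $s$ has distribution $Q_I$, and rejection is independent of $s$ with probability $3\alpha$. Without rejection, (5) gives $s\le d$, unless $I$ is incomplete and $s$ is exceptional.

On rejection, or if $s>d$, the cell becomes lost. If the actual cell has moved to the interval $s$, it stays tied. A tied exceptional cell copies its remaining readings from the scan. In all other cases the cell becomes covered and is not read again in the planning model. Then either $s=\dagger$, or the actual bound is at least the right endpoint of $s$. Since bounds never decrease, the actual bound of a tied or covered cell is always at least its virtual bound.

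Averaged over the scan, the virtual run is a true run of $\rho$, and its distribution does not depend on the training outcome. The strategy respects the allowances. It succeeds whenever $\rho$ succeeds with a selection containing no lost cell. Rejections affect the selection with probability at most $3\alpha GK$. Averaged over the pool, the selection contains a pool cell with probability at most $\alpha G$.

It remains to bound exceptional virtual results at incomplete intervals. Let $\omega(I)$ be the expected number of readings that $\rho$ makes from $I$, for the type in question. If the cap was reached at $I$, then $\omega(I)\le T(I)/A$ by the allowance. For any child $I'$ we have $\omega(I')\le\omega(I)Q_I(I')$.

For an incomplete $I$, start at the last interval on its path where the cap was reached, and apply Lemma 6(d). This gives

$$\omega(I)\le4^K(T(I)+r)/A.$$

By Lemma 6(c), the expected number of exceptional virtual results at incomplete intervals is at most $4^{K+1}SHr/A\le\alpha$. Adding $\mathbb P(\mathcal T^c)\le\alpha$ completes the proof. ∎

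**Lemma 10** *Condition on a training outcome in $\mathcal T$ and on the scan. The optimal plan for target $u$, executed on the actual cells, succeeds with probability at least $\hat V(u)$.*

**Proof** Let $W$ be the optimal value function of the planning model. Consider a reading from $I$. Let $s$ be an actual result, and let $d\le s$ be a mark or $\dagger$. We claim that $W$ after $s$ is at least $W$ after $d$.

This is clear if $s=d$. If $d=\dagger$, the planner can ignore the cell, whose bound has not decreased. Otherwise the bound after $s$ is at least the right endpoint of $d$. The planner can then leave the cell alone and simulate a cell in $d$. Every bound that the simulated cell reaches is at most the actual bound. The claim follows from the monotonicity of the $h_x$.

By Lemma 6(a), we can couple $s\sim Q_I$ and $d\sim\hat Q_I$ so that $d\le s$. The expected value of $W$ after an actual reading is therefore at least its expected value in the planning model. Along the optimal plan, $W$ is a submartingale with a bounded number of steps. It starts at $\hat V(u)$ and ends at the indicator of success. ∎

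## Appendix B.

This appendix contains the lemma for Theorem 2. We call a quantity *moderate* if it is at most $\exp(O(\sqrt{\log N\log\log N}))$. For a fixed tolerance, moderate $S$ and $\lambda\ge1/N$, Theorem 1 turns any budget that is a moderate multiple of $N$ into another such budget.

**Lemma 11** *Fix $G$ and $\eta$. Let $S$ be moderate, $N\ge16$ and $\lambda\ge1/N$. There are an integer $J=J(G,\eta)$ and a prior-free procedure that uses a moderate multiple of $N$ measurements and lists $J$ alternatives, with the following properties.*

(a) *Given its record, the effects are independent. The cells outside its pools split into moderately many known classes, with a common distribution within each.*

(b) *For every informed $\pi$ with at most $N$ measurements, the following holds with probability at least $1-\eta$. The set $\mathcal C(x^\pi)$ avoids the pools, and some listed $x$ satisfies*

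$$\theta_x\ge\theta_{x^\pi}-2J\varepsilon\qquad\text{or}\qquad\mathcal C(x)\cap\mathcal C(x^\pi)\ne\emptyset.$$

**Proof** Choose an integer $m$ and then $\gamma\in(0,1)$ so that

$$\gamma+3m\gamma+4^G\big(10m\gamma+m^{-1/2}\big)\le\eta.$$

Let $J=\lceil m/\gamma\rceil$, and choose an integer $R$ with $(1-\gamma)^R\le\gamma$.

Put $N_0=N$. Let $\mathcal A_j$ be the policy of Theorem 1 for budget $N_j$ and tolerance $\gamma/J$, and let $N_j'\ge N_j$ bound its cost. Put $N_{j+1}=(R+1)N_j'+O(N)$. The last term is large enough to select within $\varepsilon$ of the best of $R+1$ alternatives, except with probability $\gamma$.

The procedure runs $\mathcal A_0,\dots,\mathcal A_{J-1}$ with independent measurements and lists their selections $x_0,\dots,x_{J-1}$. Claim (a) follows as in Lemma 7(c), by intersecting the classes of the $J$ runs. The set $\mathcal C(x^\pi)$ meets a pool with probability at most $\gamma$.

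Let $Z=\theta_{x^\pi}$. For $1\le i\le m$, let $z_i=\inf\{z:\mathbb P(Z\le z)>(i-1)/m\}$, and put $z_{m+1}=\infty$. Then $Z\ge z_1$ almost surely, and $\mathbb P(z_i<Z<z_{i+1})\le1/m$.

We first find a run that further search rarely improves. Let $p_j(u)$ be the supremum, over informed policies with $N_j$ measurements, of the probability of selecting a value at least $u$. The sum $\sum_ip_j(z_i-2j\varepsilon)$ is nondecreasing in $j$, term by term, and lies in $[0,m]$. For some $j<J$, it therefore increases by at most $\gamma$ from $j$ to $j+1$. Fix this $j$, and put

$$Y=\theta_{x_j},\qquad v_i=z_i-(2j+1)\varepsilon.$$

Let $Y'$ be the best true value among the selections of at most $R$ further informed runs, each costing at most $N_j'$. With $N_{j+1}$ measurements, an informed policy can perform these runs and $\mathcal A_j$, and then compare their selections. Hence

$$\mathbb P\{\max(Y,Y')\ge v_i\}\le p_{j+1}(v_i-\varepsilon)+\gamma\le p_j(z_i-2j\varepsilon)+2\gamma\le\mathbb P\{Y\ge v_i\}+3\gamma,$$

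where the last step is Theorem 1. Summing over $i$ gives

$$\mathbb P\{Y<v_i\le Y'\text{ for some }i\}\le3m\gamma. \tag{6}$$

Let $B$ be the event that $Z>Y+2J\varepsilon$ and that $\mathcal C(x_j)$ and $\mathcal C(x^\pi)$ are disjoint. On $B$, let $i$ be the largest index with $z_i\le Z$. By (6) with $Y'=Z$, we have $Y\ge v_i$ outside an event of probability $3m\gamma$. In that case $Z>z_i$, and also $Y<Z-2J\varepsilon<v_{i+1}$. Thus

$$\mathbb P(B)\le3m\gamma+\sum_i\mathbb P(B_i),$$

where the disjoint events $B_i$ are

$$B_i=\{v_i\le Y<v_{i+1},\ \ z_i<Z<z_{i+1},\ \ \mathcal C(x_j)\cap\mathcal C(x^\pi)=\emptyset\}.$$

Color the cells red or blue by independent fair coins. Let $E_i$ be the event that $B_i$ occurs, $\mathcal C(x^\pi)$ is entirely red, and $\mathcal C(x_j)$ is entirely blue. Then $\mathbb P(E_i)\ge4^{-G}\mathbb P(B_i)$. Given the coloring, $E_i$ has probability at most $1/m$.

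Let $\mathcal R$ be generated by the coloring and the red effects. Let $I_{\rm r}$ be the largest $i$ such that

$$\mathbb P\{\mathcal C(x^\pi)\text{ is red},\ Z\ge v_i\mid\mathcal R\}\ge\gamma,$$

or zero if there is none. Define $I_{\rm b}$ in the same way from $x_j$, $Y$ and the blue effects. Given the coloring, $I_{\rm r}$ and $I_{\rm b}$ are independent.

By definition, $\mathbb P(E_i,\ I_{\rm r}<i)\le\gamma$. For the other direction, run $\pi$ a further $R$ times. In each run use the actual red cells, and simulate the blue cells with new effects drawn from $F$. Given $\mathcal R$, these runs are independent. If $I_{\rm r}\ge1$, each selects an entirely red alternative of value at least $v_{I_{\rm r}}$ with probability at least $\gamma$. This value is its true value. By (6),

$$\mathbb P\{I_{\rm r}\ge1,\ Y<v_{I_{\rm r}}\}\le(1-\gamma)^R+3m\gamma\le4m\gamma.$$

On $E_i$, the inequality $I_{\rm r}>i$ implies $Y<v_{I_{\rm r}}$. The same argument, with $\mathcal A_j$ in place of $\pi$ and the colors exchanged, applies to $I_{\rm b}$. Outside an event of probability $10m\gamma$, therefore, $E_i$ implies $I_{\rm r}=I_{\rm b}=i$.

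Let $a_i$ and $a_i'$ be the conditional probabilities of $I_{\rm r}=i$ and $I_{\rm b}=i$ given the coloring. Then

$$\sum_i\mathbb P(E_i)\le10m\gamma+\mathbb E\sum_i\min\{1/m,\ a_ia_i'\}\le10m\gamma+m^{-1/2}\,\mathbb E\sum_i\sqrt{a_ia_i'}\le10m\gamma+m^{-1/2}.$$

Hence $\mathbb P(B)\le3m\gamma+4^G(10m\gamma+m^{-1/2})$. Adding the probability $\gamma$ of meeting a pool proves (b). ∎
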